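# A SHORT PROOF OF POSTERIOR CONCENTRATION FOR THE SPIKE-AND-SLAB LASSO

Claude

*Autonomous unpublished manuscript*

The main theorem of Ročková (2018) states that the Spike-and-Slab LASSO (SS-LASSO) posterior concentrates around a sparse normal mean at the (near) minimax rate. We derive this theorem from two elementary one-dimensional estimates and Markov's inequality. No tests, covering arguments or bounds on the posterior dimension are needed. The proof covers the whole original range of hyperparameters, gives a smaller radius and yields the sharp constant 2. The same two estimates apply to the fully Bayes version of the prior. There they remove the beta-min condition from the published adaptive theorem, and show that this theorem needs a correction for very large signals.

*Key words and phrases.* Minimax rate, nearly black vectors, posterior concentration, spike-and-slab.

## 1. Posterior concentration revisited

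A prior for a sparse vector has two tasks: to suppress the many coordinates that carry only noise, and to leave the few signals close to their observed values. The SS-LASSO prior of Ročková [11] assigns one Laplace density to each task. In this paper, we show that one short inequality for each task explains why its posterior concentrates optimally.

Suppose that $\boldsymbol y=(y_1,\dots,y_n)'$ is generated by

$$y_i=\beta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),\tag{1.1}$$

where $\boldsymbol\beta_0$ belongs to the set $l_0[p_n;n]$ of vectors with at most $p_n$ nonzero entries. When $p_n\to\infty$ and $p_n=o(n)$, the minimax squared error risk over this set is $(2+o(1))p_n\log(n/p_n)$ [7]. Theorem 5.2 of [11], designated there as the main theorem, implies that a suitably tuned SS-LASSO posterior concentrates on balls whose squared radius has this order.

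The original proof adapts the testing method of Castillo and van der Vaart [5] and Bhattacharya et al. [1]. It first proves a theorem on the effective posterior dimension. It then covers shells around $\boldsymbol\beta_0$ by nets, one for each effective support, compares the prior masses of the covering balls and sums the errors of the associated tests.

A second route bounds posterior moments separately for the zero and nonzero coordinates, as van der Pas, Kleijn and van der Vaart [13] did for the horseshoe. The work closest to ours is that of van der Pas, Salomond and Schmidt-Hieber [14]. They prove a general theorem for normal scale mixtures under three conditions on the mixing density, one of them involving regular variation, and verify these conditions for the SS-LASSO. Their radius contains a factor $M_n\to\infty$, and their verification requires a mixing weight bounded below by a power of $p_n/n$. Castillo and Mismer [3] analyze explicit posterior formulas to obtain empirical Bayes results, including one for a Laplace spike with a Cauchy slab. For the point-mass spike with a fixed weight, see also [2], Section 4.2. For priors with polynomial tails, sharp constants were obtained by Ghosh and Chakrabarti [9] for the posterior mean, and by Song [12], through tests, for the whole posterior.

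Can the theorem of [11], with its fixed constant and all its hyperparameters, be proved without tests and without a detailed study of the posterior? We show that it can. We retain the separation into zero and nonzero coordinates. At a zero coordinate, the expected posterior loss is essentially at most the *prior variance*. At any coordinate, the posterior has a *square-exponential moment about the observation* that is bounded uniformly in the data. The first fact makes the noise negligible, and the second produces the fixed constant.

The devices behind these facts are familiar. Bounding a posterior denominator by Jensen's inequality and the numerator by Fubini's theorem is standard [8, 5]. Castillo, Schmidt-Hieber and van der Vaart [4] use symmetry and a shift of the Laplace density to obtain a denominator bound valid for all data. Chen [6] bounds second moments of posterior means through prior variances. The use of a Lipschitz log-slab is central to Johnstone and Silverman [10]. Our contribution is a combination of these devices that replaces the entire testing argument.

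Section 2 fixes the notation, and Section 3 contains the complete proof of the main theorem. Section 4 extends the method to a random mixing weight, with proofs in the Appendix. Section 5 closes with a discussion.

## 2. The prior and its posterior

Write $\psi_j(\beta)=\frac{\lambda_j}{2}e^{-\lambda_j|\beta|}$ for the spike ($j=0$) and the slab ($j=1$). Under the prior $\mathrm{SSL}(\lambda_0;\lambda_1;\theta)$, with $0<\theta<1$, the coordinates of $\boldsymbol\beta$ are independent with density

$$\pi(\beta|\theta)=(1-\theta)\psi_0(\beta)+\theta\psi_1(\beta).$$

This density has mean zero and variance

$$v=\frac{2(1-\theta)}{\lambda_0^2}+\frac{2\theta}{\lambda_1^2}.\tag{2.1}$$

The coordinates remain independent under the posterior. A coordinate with observation $y$ has posterior density

$$\frac{\phi(y-\beta)\pi(\beta|\theta)}{m(y)},\qquad m(y)=\int\phi(y-\beta)\pi(\beta|\theta)\,d\beta,$$

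where $\phi$ is the standard normal density. The radius in [11] is expressed through $p^\star(\beta)=\theta\psi_1(\beta)/\pi(\beta|\theta)$ as

$$r_n^2=p_n\log\Big(\frac1{p^\star(0)}-1\Big)=p_n\log\frac{(1-\theta)\lambda_0}{\theta\lambda_1}.\tag{2.2}$$

We write $\mathsf P(\cdot|\boldsymbol y)$ and $\mathsf E(\cdot|\boldsymbol y)$ for posterior probability and expectation, and $\mathsf E_{\boldsymbol\beta_0}$ for expectation under (1.1). The Euclidean and $l_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. Throughout, $p_n\ge1$, and hyperparameters may depend on $n$ unless declared fixed.

## 3. Spike-and-slab: The coordinatewise perspective

### 3.1. Noise and signal

The first lemma handles the zero coordinates. It uses only the mean and variance of the prior.

**Lemma 3.1.** *For every $y$, we have $m(y)\ge e^{-v/2}\phi(y)$. Consequently,*

$$\int\mathsf E(\beta^2|y)\,\phi(y)\,dy\le v\,e^{v/2}.$$

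*Proof.* By Jensen's inequality, $m(y)/\phi(y)=\int e^{y\beta-\beta^2/2}\pi(\beta|\theta)\,d\beta\ge e^{-v/2}$. Hence

$$\mathsf E(\beta^2|y)\,\phi(y)\le e^{v/2}\int\beta^2\phi(y-\beta)\pi(\beta|\theta)\,d\beta.$$

Now integrate over $y$. □

The second lemma handles the signals, whatever their size.

**Lemma 3.2.** *Let $\lambda_1\le1/2$, $\lambda_0\ge1$ and $0<t<1/2$. There is $K_t\ge1$, depending only on $t$, such that for every $y$,*

$$e^{\lambda_1|y|}\,m(y)\ge\theta\lambda_1/4,\tag{3.1}$$

$$e^{\lambda_1|y|}\int e^{t(\beta-y)^2}\phi(y-\beta)\pi(\beta|\theta)\,d\beta\le K_t.\tag{3.2}$$

*In particular, $\mathsf E\big(e^{t(\beta-y)^2}\big|y\big)\le4K_t/(\theta\lambda_1)$.*

*Proof.* We have $\psi_1(y+u)\ge\psi_1(y)e^{-\lambda_1|u|}\ge\psi_1(y)(1-|u|/2)$. Integrating against $\phi(u)$ gives $m(y)\ge\theta\psi_1(y)/2$, which is (3.1).

The function $g(u)=e^{tu^2+|u|}\phi(u)$ is bounded and integrable. Since $\lambda_1|y|\le|\beta-y|+\lambda_1|\beta|$ and $e^{\lambda_1|\beta|}\psi_1(\beta)\le1$, the left side of (3.2) is at most

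$$\int g(\beta-y)\big[1+e^{\lambda_1|\beta|}\psi_0(\beta)\big]d\beta\le\int g+2\sup g=:K_t.$$

Here we used $\int e^{\lambda_1|\beta|}\psi_0(\beta)\,d\beta=\lambda_0/(\lambda_0-\lambda_1)\le2$. □

### 3.2. Concentration with a sharp constant

These two lemmas give a strengthened form of the main theorem.

**Theorem 3.1.** *In model (1.1), let $p_n=o(n)$ and $\boldsymbol\beta\sim\mathrm{SSL}(\lambda_0;\lambda_1;\theta)$, where, for a constant $C>0$,*

$$\theta\le p_n/n,\qquad\lambda_0\ge\sqrt{n/p_n},\qquad1/C\le\lambda_1\le1/2.$$

*Put $\rho_n^2=p_n\log(1/\theta)$. Then, for every $M>2$,*

$$\sup_{\boldsymbol\beta_0\in l_0[p_n;n]}\mathsf E_{\boldsymbol\beta_0}\mathsf P\big(\|\boldsymbol\beta-\boldsymbol\beta_0\|^2>M\rho_n^2\,\big|\,\boldsymbol y\big)\to0.$$

*Proof.* Let $S$ be the support of $\boldsymbol\beta_0$, and write $\boldsymbol\beta-\boldsymbol\beta_0=\boldsymbol U+\boldsymbol V$ with

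$$(U_i,V_i)=\begin{cases}(\beta_i-y_i,\ \varepsilon_i),&i\in S,\\(0,\ \beta_i),&i\notin S.\end{cases}\tag{3.3}$$

Choose $2<a<M$ and $1/a<t<1/2$. Lemma 3.2 and posterior independence give

$$\mathsf E\big(e^{t\|\boldsymbol U\|^2}\big|\boldsymbol y\big)\le(4CK_t/\theta)^{p_n}.\tag{3.4}$$

By (2.1), $v\le2(1+C^2)p_n/n$. Since $\theta\to0$, Lemma 3.1 gives

$$\mathsf E_{\boldsymbol\beta_0}\mathsf E\big(\|\boldsymbol V\|^2\big|\boldsymbol y\big)\le p_n+nve^{v/2}=O(p_n)=o(\rho_n^2).\tag{3.5}$$

If $\|\boldsymbol\beta-\boldsymbol\beta_0\|^2>M\rho_n^2$, then $\|\boldsymbol U\|^2>a\rho_n^2$ or $\|\boldsymbol V\|>(\sqrt M-\sqrt a)\rho_n$. By Markov's inequality, the expected posterior probabilities of these two events sum to at most

$$\big(4CK_t\,\theta^{ta-1}\big)^{p_n}+\frac{p_n+nve^{v/2}}{(\sqrt M-\sqrt a)^2\rho_n^2}.$$

This bound does not depend on $\boldsymbol\beta_0$. It tends to zero by (3.5) and because $ta>1$. □

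The original statement is a special case.

**Corollary 3.1** (Theorem 5.2 of [11]). *Let $p_n\to\infty$, $p_n=o(n)$ and $p_n/n<1/2$. Let $\boldsymbol\beta\sim\mathrm{SSL}(\lambda_0;\lambda_1;\theta)$ with $\theta\le p_n/(p_n+n)$, $\lambda_0\ge n/p_n$ and $1/C_{\lambda_1}<\lambda_1\le e^{-2}$. Then, with $r_n$ as in (2.2) and for every $M>2$,*

$$\sup_{\boldsymbol\beta_0\in l_0[p_n;n]}\mathsf E_{\boldsymbol\beta_0}\mathsf P\big(\|\boldsymbol\beta-\boldsymbol\beta_0\|^2>Mr_n^2\,\big|\,\boldsymbol y\big)\to0.$$

*In particular, this holds for some $M>\sqrt{(1+C_{\lambda_1})/3}$, as asserted in [11].*

*Proof.* The hypotheses of Theorem 3.1 hold, and $r_n\ge\rho_n$ because $(1-\theta)\lambda_0\ge1\ge\lambda_1$. □

The choices $(\theta,\lambda_0)=(p_n/(p_n+n),\,n/p_n)$ and $(\theta,\lambda_0)=(1/(n+1),\,n)$ in Theorem 3.1 give the squared radii $Mp_n\log(n/p_n)$ and $Mp_n\log n$. These are Corollaries 5.1 and 5.2 of [11], now for every $M>2$. The same proof also bounds the posterior risk.

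**Corollary 3.2.** *Under the assumptions of Theorem 3.1,*

$$\sup_{\boldsymbol\beta_0\in l_0[p_n;n]}\mathsf E_{\boldsymbol\beta_0}\mathsf E\big(\|\boldsymbol\beta-\boldsymbol\beta_0\|^2\big|\boldsymbol y\big)\le(2+o(1))\rho_n^2.$$

*The risk of the posterior mean obeys the same bound. For $\theta=p_n/(p_n+n)$ and $p_n\to\infty$, the posterior mean is therefore asymptotically minimax, including the constant.*

*Proof.* The bound (3.4) holds for every $0<t<1/2$, so Jensen's inequality gives $\mathsf E(\|\boldsymbol U\|^2|\boldsymbol y)\le(1/t+o(1))\rho_n^2$. Combine this with (3.5) by Minkowski's inequality and let $t\uparrow1/2$. The claim for the posterior mean follows from convexity of the loss. □

**Remark 3.1.** Corollary 3.1 fails for every $0<M<2$. To see this, fix $\lambda_1$ and take $\lambda_0=n/p_n$ and $\theta=e^{-\lambda_0}$, so that $r_n^2=(1+o(1))p_n\lambda_0$. Let $\boldsymbol\beta_0$ have $p_n$ entries equal to $\sqrt{a\lambda_0}$, where $M<a<2$. The prior mass of $\{|\beta_i|>1\}$ is at most $2e^{-\lambda_0}$. For $i\in S$, Lemma 3.1 therefore gives

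$$\mathsf P(|\beta_i|>1|y_i)\le2e^{v/2+y_i^2/2-\lambda_0}\to0$$

in probability, since $y_i^2/\lambda_0\to a$ in probability. The expected fraction of indices $i\in S$ with $|\beta_i|>1$ thus vanishes. Hence $\|\boldsymbol\beta-\boldsymbol\beta_0\|^2\ge(a-o_P(1))r_n^2$ under the joint law of the data and a posterior draw.

## 4. Spike-and-slab: The fully Bayes perspective

To adapt to unknown $p_n$, Ročková [11] uses the hierarchical prior

$$\theta\sim\mathrm{Beta}(1,4n),\qquad\lambda_0=\frac{1-\theta}{\theta},\qquad\boldsymbol\beta\,|\,\theta\sim\mathrm{SSL}(\lambda_0;\lambda_1;\theta).\tag{4.1}$$

Her Theorem 5.4 asserts concentration at the minimax rate when the nonzero $|\beta_{0i}|$ exceed a threshold of order $(p_n/n)\log(n/p_n)$. Our two lemmas hold for all $\theta\le1/2$, so they can be integrated over $\theta$. No lower bound on the signals is then needed.

**Theorem 4.1.** *Fix $0<\lambda_1\le1/2$ and let $p_n=o(n)$. There is a constant $M$, depending only on $\lambda_1$, such that*

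$$\mathsf E_{\boldsymbol\beta_0}\mathsf P\big(\|\boldsymbol\beta-\boldsymbol\beta_0\|^2>Mp_n\log(n/p_n)\,\big|\,\boldsymbol y\big)\to0$$

*in each of the following cases:*

(i) *uniformly over $l_0[p_n;n]$, under the prior (4.1) conditioned on $\theta\le1/2$;*

(ii) *uniformly over $\{\boldsymbol\beta_0\in l_0[p_n;n]:\lambda_1\|\boldsymbol\beta_0\|_1\le2n\}$, under the prior (4.1) itself.*

*Proof.* See Appendix A.1. □

Neither the truncation in (i) nor the upper bound in (ii) appears in [11], but some such restriction is necessary. For $\theta$ near one, the spike in (4.1) has heavier tails than the slab. Very large signals drive the posterior into this region, where the zero coordinates are hardly shrunk.

**Proposition 4.1.** *Fix $0<\lambda_1\le1/2$ and use the prior (4.1). There is a constant $A$, depending only on $\lambda_1$, such that $\|\boldsymbol\beta_0\|_1\ge An$ implies*

$$\mathsf E_{\boldsymbol\beta_0}\mathsf P\big(\|\boldsymbol\beta-\boldsymbol\beta_0\|^2\le n/100\,\big|\,\boldsymbol y\big)\to0.$$

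*Proof.* See Appendix A.2. □

**Remark 4.1.** Since $p_n\log(n/p_n)=o(n)$, a vector with $p_n\to\infty$ entries equal to $n$ is a counterexample to Theorem 5.4 of [11] as printed. The proof of Lemma 5.4 there uses $p^\star(\beta)\ge p^\star(0)$, an inequality that reverses when $\lambda_0<\lambda_1$. The main theorem of [11] is unaffected.

## 5. Discussion

The proof separates the roles of the hyperparameters. Each signal costs at most about $2\log(1/\theta)$, and the zero coordinates together cost at most about $nv$. Once $\lambda_0\ge1$, the spike penalty enters our bounds only through $v$. This explains why the term $p_n\log\lambda_0$ in (2.2) can be dropped: for posterior concentration, the spike may approach a point mass arbitrarily fast. It also explains the condition $\lambda_0\ge\sqrt{n/p_n}$, a scale that already appears in [14].

We have not revisited the results of [11] on the posterior mode or the effective dimension, which our argument does not use. The constant in Theorem 4.1 has not been optimized.

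## APPENDIX

Throughout the Appendix, $\Pi$ is the joint prior (4.1), $p=p_n$, $R=p\log(n/p)$ and $K=K_{1/4}$. Note that $R/p\to\infty$ and $R=o(n)$. For $\theta\le1/2$, we have

$$\lambda_0\ge1,\qquad1/\lambda_0\le2\theta,\qquad v\le4\theta/\lambda_1^2.$$

### A.1. Proof of Theorem 4.1

Let $S$, $\boldsymbol U$ and $\boldsymbol V$ be as in (3.3). Normalize the likelihood by setting

$$\ell(\boldsymbol\beta)=\prod_{i\in S}e^{\lambda_1|y_i|}\phi(y_i-\beta_i)\prod_{i\notin S}\frac{\phi(y_i-\beta_i)}{\phi(y_i)},\qquad D=\int_{\theta\le1/2}\ell\,d\Pi.$$

The posterior in case (i) is $dQ=D^{-1}\ell\,\mathbb I(\theta\le1/2)\,d\Pi$. All bounds below hold for large $n$, uniformly over $l_0[p;n]$.

*The denominator.* On $[p/n,2p/n]$, the prior density of $\theta$ satisfies $4n(1-\theta)^{4n-1}\ge4ne^{-16p}$. This interval thus has mass at least $e^{-16p}$. By Lemma 3.1 and (3.1), for every $\boldsymbol y$,

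$$D\ge e^{-16p}\Big(\frac{\lambda_1p}{4n}\Big)^pe^{-4p/\lambda_1^2}\ge e^{-2R}.\tag{A.1}$$

*The mixing weight and the signals.* The factors of $\ell$ with $i\notin S$ are independent and have expectation one. For each $\theta\le1/2$, (3.2) therefore gives

$$\mathsf E_{\boldsymbol\beta_0}\int e^{\|\boldsymbol U\|^2/4}\,\ell(\boldsymbol\beta)\,d\Pi(\boldsymbol\beta|\theta)\le K^p.$$

Together with (A.1) and $\Pi(\theta>R/n)\le e^{-4R}$, this yields

$$\mathsf E_{\boldsymbol\beta_0}Q(\theta>R/n)\le K^pe^{-2R}\to0,\qquad\mathsf E_{\boldsymbol\beta_0}Q(\|\boldsymbol U\|^2>12R)\le K^pe^{-R}\to0.\tag{A.2}$$

*The zero coordinates.* Let $\theta\le1/2$. Applying $x^2e^{-x}\le3e^{-x/2}$ to $x=\lambda_0|\beta|$ gives $\beta^2\psi_0(\beta)\le3\theta e^{-\lambda_1|\beta|}$. Hence

$$(\beta^2+\beta^4)\pi(\beta|\theta)\le\theta w(\beta),\qquad w(\beta)=(1+\beta^2)(3+\beta^2)e^{-\lambda_1|\beta|}.$$

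By Lemma 3.1,

$$\mathsf E(\beta_i^2+\beta_i^4|y_i,\theta)\le\theta G(y_i),\qquad G(y)=\frac{e^{1/\lambda_1^2}}{\phi(y)}\int w(\beta)\phi(y-\beta)\,d\beta.$$

The function $G$ depends on neither $n$ nor $\theta$, and $\int G\phi=e^{1/\lambda_1^2}\int w<\infty$. Put $B=1+\int G\phi$. By the weak law of large numbers, $\sum_{i=1}^nG(\varepsilon_i)\le Bn$ with probability tending to one.

Suppose that this event occurs and that $\theta\le R/n$. Given $(\boldsymbol y,\theta)$, the sum $\sum_{i\notin S}\beta_i^2$ has independent terms, so its mean and variance are both at most $BR$. By Chebyshev's inequality, it exceeds $2BR$ with conditional probability at most $1/(BR)$. Also, $\sum_{i\in S}\varepsilon_i^2\le R$ with probability at least $1-p/R$. In view of (A.2), outside an event of vanishing expected posterior probability,

$$\|\boldsymbol\beta-\boldsymbol\beta_0\|^2\le2\|\boldsymbol U\|^2+2\|\boldsymbol V\|^2\le(26+4B)R.$$

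This proves (i).

*Removing the truncation.* For (ii), it remains to bound the posterior probability of $\theta>1/2$, an event of prior mass $2^{-4n}$. Using (A.1), $\phi\le1$ and $\int e^{|u|}\phi(u)\,du\le4$, we obtain

$$\mathsf E_{\boldsymbol\beta_0}\mathsf P(\theta>1/2|\boldsymbol y)\le e^{2R}\,\mathsf E_{\boldsymbol\beta_0}\int_{\theta>1/2}\ell\,d\Pi\le e^{2R}\,2^{-4n}\,4^p\,e^{\lambda_1\|\boldsymbol\beta_0\|_1}.$$

This tends to zero when $\lambda_1\|\boldsymbol\beta_0\|_1\le2n$, because $4\log2>2$. □

### A.2. Proof of Proposition 4.1

The set $J=\{\theta:\lambda_1/4\le\lambda_0\le\lambda_1/2\}$ is a fixed compact subinterval of $(1/2,1)$ of positive length. For $\theta\in J$, the proof of (3.1), applied to the spike, gives $m(y)\ge(1-\theta)\psi_0(y)/2$. There is thus a constant $c>0$, depending only on $\lambda_1$, such that

$$\Pi(\theta\in J)\ge c^n,\qquad m(y)\ge ce^{-\lambda_1|y|/2}\quad\text{for }\theta\in J.$$

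For $\theta\le1/2$, (3.2) gives $m(y)\le Ke^{-\lambda_1|y|}$. Consequently,

$$\mathsf E_{\boldsymbol\beta_0}\mathsf P(\theta\le1/2|\boldsymbol y)\le(K/c^2)^n\,\mathsf E_{\boldsymbol\beta_0}e^{-\lambda_1\|\boldsymbol y\|_1/2}\le(4K/c^2)^ne^{-\lambda_1\|\boldsymbol\beta_0\|_1/2}.$$

This tends to zero if $\|\boldsymbol\beta_0\|_1\ge An$ and $A$ is large enough.

Now let $\theta>1/2$. Both $\lambda_0$ and $\lambda_1$ are at most one, so $e^{-|u|}\le\pi(y+u|\theta)/\pi(y|\theta)\le e^{|u|}$. Given $(\boldsymbol y,\theta)$, the density of each $\beta_i$ is therefore bounded by

$$\frac{\sup_ue^{|u|}\phi(u)}{\int e^{-|u|}\phi(u)\,du}\le e^{3/2}\phi(0)<2,$$

where the denominator is at least $e^{-1}$ by Jensen's inequality. Conditional independence and Markov's inequality now give

$$\mathsf P\big(\|\boldsymbol\beta-\boldsymbol\beta_0\|^2\le n/100\,\big|\,\boldsymbol y,\theta\big)\le e^{n/2}\Big(2\int e^{-50u^2}du\Big)^n\le0.9^n.$$

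Averaging over the posterior of $\theta$ completes the proof. □

## REFERENCES

[1] Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet–Laplace priors for optimal shrinkage. *J. Amer. Statist. Assoc.* **110** 1479–1490.

[2] Castillo, I. (2024). Bayesian nonparametric statistics, St-Flour lecture notes. arXiv:2402.16422.

[3] Castillo, I. and Mismer, R. (2018). Empirical Bayes analysis of spike and slab posterior distributions. *Electron. J. Stat.* **12** 3953–4001.

[4] Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. W. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43** 1986–2018.

[5] Castillo, I. and van der Vaart, A. W. (2012). Needles and straw in a haystack: Posterior concentration for possibly sparse sequences. *Ann. Statist.* **40** 2069–2101.

[6] Chen, J. (2023). On the robustness of posterior means. arXiv:2303.08653.

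[7] Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. Ser. B* **54** 41–81.

[8] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

[9] Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. *Bayesian Anal.* **12** 1133–1161.

[10] Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* **32** 1594–1649.

[11] Ročková, V. (2018). Bayesian estimation of sparse signals with a continuous spike-and-slab prior. *Ann. Statist.* **46** 401–437.

[12] Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. *Electron. J. Stat.* **14** 2714–2741.

[13] van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: Posterior concentration around nearly black vectors. *Electron. J. Stat.* **8** 2585–2618.

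[14] van der Pas, S. L., Salomond, J.-B. and Schmidt-Hieber, J. (2016). Conditions for posterior contraction in the sparse normal means problem. *Electron. J. Stat.* **10** 976–1000.
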